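\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[prop]{Definition}
\newtheorem{ex}[prop]{Example}
\newtheorem{note}[prop]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ns}{\nabla_s}
\newcommand{\sh}{\nabla^2_s}
\newcommand{\s}{\mathcal{S}}
\newcommand{\LH}{L_{\nabla^2 f}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{A short proof of the error bound\\ for the nested-set Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Hare, Jarry-Bolduc and Planiden that the nested-set Hessian is order-1 accurate. The proof rests on a single integral of the Hessian over a parallelogram and uses no Taylor expansion. It yields a smaller bound than the original one, with no dependence on the ratio of the two sampling radii, and its constant cannot be lowered. The basic facts about minimal poised sets follow as a consequence.
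\end{abstract}

\section{Introduction}

In derivative-free optimization (DFO), an algorithm must work with values of the objective function alone \cite{AH17,CSV09}. Model-based DFO methods turn these values into approximate derivatives, and their convergence theory depends on bounds for the resulting errors. At first order, a standard tool is the simplex gradient \cite{BK98}, together with its generalization to any finite set of directions \cite{HJ20,Reg15}.

Hare, Jarry-Bolduc and Planiden \cite{HJP20} carried this idea to second order. Their \emph{nested-set Hessian} $\sh f(x^0;S,T)$ takes differences, along a set $S$ of $m$ directions, of generalized simplex gradients computed over a set $T$ of $k$ directions. Their main result \cite[Proposition 4.1]{HJP20} concerns a $\mathcal{C}^3$ function $f$ and matrices $S,T$ of full row rank. In the notation of Section \ref{sec:prelim}, it states that
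\begin{equation}\label{eq:old}
\|\sh f(x^0;S,T)-\nabla^2f(x^0)\|\leq\frac{m\sqrt{k}}{3}\LH\left(2\frac{\Delta_u}{\Delta_l}+3\right)\big\|(\widehat S^\top)^\dagger\big\|\,\big\|\widehat T^\dagger\big\|\,\Delta_u,
\end{equation}
where $\Delta_u$ and $\Delta_l$ are the larger and the smaller of the radii $\Delta_S,\Delta_T$ of the two sets. The proof splits the error into rows, expands $f$ to second order at three points, cancels the polynomial parts, estimates the three remainders separately, and then bounds a rational function of the radii. Taylor expansion is also the usual route for the forward-difference Hessian; see \cite[Section 4.2]{DS83} and \cite[Lemma 3]{BKW22}. In \cite{HJP24}, the construction and its order-1 accuracy were extended to matrices of lower rank and to a different set $T$ for each direction in $S$.

In this work, we replace the three expansions by one integral. No terms have to be cancelled, and no quotient of radii arises. The result is \eqref{eq:old} with
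\[
\frac{\sqrt{mk}}{2}(\Delta_S+\Delta_T)\qquad\text{in place of}\qquad\frac{m\sqrt{k}}{3}\left(2\frac{\Delta_u}{\Delta_l}+3\right)\Delta_u .
\]
In particular, the two radii may tend to zero at unrelated rates.

The ingredients are known. Expressing a mixed second difference through the mixed derivative is the classical device for proving that partial derivatives commute; see \cite[Theorem 9.40]{Rud76} for the mean-value form. The closest earlier work is that of Chen, Hare and Roberts \cite{CHR26}. Their Remark 3, which follows \cite{HJP24}, records the matrix factorization from which we start. Their Theorem 24 combines an integral of the gradient with the Frobenius norm to bound the \emph{size} of the approximate Hessian when $\nabla f$ is Lipschitz. Our argument is a second-order counterpart for the \emph{error}. Indeed, if one runs their argument locally on $f(x)-\frac12x^\top\nabla^2f(x^0)x$, one obtains twice our bound. We are not aware of an earlier proof of \eqref{eq:old} along these lines, or of an earlier statement of the improved bound.

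Section \ref{sec:prelim} fixes the notation and definitions. Section \ref{sec:error} proves the error bound, deduces \eqref{eq:old} and discusses sharpness. Section \ref{sec:minimal} applies the bound to minimal poised sets, and Section \ref{sec:conc} closes with a summary and two questions.

\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{HJP20}. Vectors carry the Euclidean norm and matrices the induced norm. The open ball with centre $x^0$ and radius $\overline\Delta$ is $B(x^0,\overline\Delta)$, and $e^i$ is the $i$th coordinate vector. Comparison with the Frobenius norm gives
\begin{equation}\label{eq:frob}
\|A\|\leq\|A\|_F\leq\sqrt{mk}\,\max_{i,j}|A_{i,j}|\qquad\text{for }A\in\R^{m\times k}.
\end{equation}
We write $A^\dagger$ for the Moore--Penrose pseudoinverse of $A$. It satisfies $(A^\top)^\dagger=(A^\dagger)^\top$ and $(A/c)^\dagger=cA^\dagger$ for $c\neq0$. When $A$ has full row rank $n$, we have $AA^\dagger=(A^\top)^\dagger A^\top=\Id_n$.

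\begin{df}[Directions and sample set]
Let $x^0\in\R^n$, and let $S=[s^1~\cdots~s^m]\in\R^{n\times m}$ and $T=[t^1~\cdots~t^k]\in\R^{n\times k}$ be nonzero. Set
\[
\Delta_S=\max_i\|s^i\|,\qquad\Delta_T=\max_j\|t^j\|,\qquad\widehat S=S/\Delta_S,\qquad\widehat T=T/\Delta_T,
\]
and $\Delta_u=\max\{\Delta_S,\Delta_T\}$, $\Delta_l=\min\{\Delta_S,\Delta_T\}$. With the convention $s^0=t^0=\zero$, the \emph{sample set} is
\[
\s(x^0;S,T)=\{x^0+s^i+t^j:0\leq i\leq m,\ 0\leq j\leq k\}.
\]
\end{df}

\begin{df}[Nested-set Hessian]\label{df:nsh}\cite[Definitions 2.5 and 2.7]{HJP20}
Let $f$ be a real function with $\s(x^0;S,T)\subseteq\dom f$. Write $\delta_f(x;T)\in\R^k$ for the vector with entries $f(x+t^j)-f(x)$. The \emph{generalized simplex gradient} and the \emph{nested-set Hessian} are
\[
\ns f(x;T)=(T^\top)^\dagger\delta_f(x;T),\qquad\sh f(x^0;S,T)=(S^\top)^\dagger\delta_{\ns f}(x^0;S,T),
\]
where row $i$ of $\delta_{\ns f}(x^0;S,T)\in\R^{m\times n}$ is $(\ns f(x^0+s^i;T)-\ns f(x^0;T))^\top$.
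\end{df}

\section{Error bound for the nested-set Hessian}\label{sec:error}

We begin with the main result. Its proof uses only the facts listed in Section \ref{sec:prelim} and the fundamental theorem of calculus.

\begin{prop}[Error bound]\label{prop:main}
Let $f$ be $\mathcal{C}^2$ on $B(x^0,\overline\Delta)$, and let $\nabla^2f$ be Lipschitz there with constant $\LH$. Suppose that $S\in\R^{n\times m}$ and $T\in\R^{n\times k}$ have full row rank and that $\s(x^0;S,T)\subset B(x^0,\overline\Delta)$. Then
\begin{equation}\label{eq:new}
\|\sh f(x^0;S,T)-\nabla^2f(x^0)\|\leq\frac{\sqrt{mk}}{2}\LH\big\|(\widehat S^\top)^\dagger\big\|\,\big\|\widehat T^\dagger\big\|\,(\Delta_S+\Delta_T).
\end{equation}
\end{prop}

\begin{proof}
Put $H=\nabla^2f(x^0)$, and let $D\in\R^{m\times k}$ have entries
\[
D_{i,j}=f(x^0+s^i+t^j)-f(x^0+s^i)-f(x^0+t^j)+f(x^0).
\]
Definition \ref{df:nsh} says that $\delta_{\ns f}(x^0;S,T)=DT^\dagger$. Since $(S^\top)^\dagger S^\top=TT^\dagger=\Id_n$,
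\begin{equation}\label{eq:factor}
\sh f(x^0;S,T)-H=(S^\top)^\dagger(D-S^\top HT)T^\dagger=(\widehat S^\top)^\dagger\,\frac{D-S^\top HT}{\Delta_S\Delta_T}\,\widehat T^\dagger.
\end{equation}
The ball is convex, so it contains $x^0+us^i+vt^j$ for $u,v\in[0,1]$. The integral of $\partial_u\partial_v f(x^0+us^i+vt^j)$ over this unit square is $D_{i,j}$. Hence
\begin{equation}\label{eq:entry}
\begin{aligned}
\frac{|D_{i,j}-(s^i)^\top Ht^j|}{\Delta_S\Delta_T}
&=\left|\int_0^1\!\!\int_0^1\frac{(s^i)^\top}{\Delta_S}\big(\nabla^2f(x^0+us^i+vt^j)-H\big)\frac{t^j}{\Delta_T}\,du\,dv\right|\\
&\leq\int_0^1\!\!\int_0^1\LH(u\Delta_S+v\Delta_T)\,du\,dv=\frac{\LH}{2}(\Delta_S+\Delta_T).
\end{aligned}
\end{equation}
Taking norms in \eqref{eq:factor} and applying \eqref{eq:frob} to the middle factor gives \eqref{eq:new}.
\end{proof}

The integral carries the factor $\|s^i\|\,\|t^j\|$, which absorbs the scaling of the two pseudoinverses. Three separate Taylor remainders give $\|s^i+t^j\|^3+\|s^i\|^3+\|t^j\|^3$ instead. This sum does not vanish when just one of the directions does, and that is the source of the ratio $\Delta_u/\Delta_l$ in \eqref{eq:old}.

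We now recover the theorem of \cite{HJP20} under its own hypotheses. These allow a sample point to lie on the boundary of $B(x^0,\overline\Delta)$. The value of $f$ at such a point is understood to be the limit of its values inside the ball, as it must be for the Taylor expansions in \cite{HJP20}.\footnote{Without this reading no bound holds: take $n=1$, $x^0=0$, $S=T=[1]$, $\overline\Delta=2$, $f=0$ on $(-2,2)$ and $f(2)=1$.}

\begin{cor}[{\cite[Proposition 4.1]{HJP20}}]\label{cor:old}
Let $f$ be $\mathcal{C}^3$ on $B(x^0,\overline\Delta)$, and let $\nabla^2f$ be Lipschitz there with constant $\LH$. Suppose that $S\in\R^{n\times m}$ and $T\in\R^{n\times k}$ have full row rank and that $B(x^0+s^i,\Delta_T)\subset B(x^0,\overline\Delta)$ for every $i$. Then \eqref{eq:old} holds. In particular, when $\Delta_u=\Delta_l$ the error is at most $\frac53m\sqrt k\,\LH\|(\widehat S^\top)^\dagger\|\,\|\widehat T^\dagger\|\,\Delta_u$.
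\end{cor}

\begin{proof}
The inclusions give $\Delta_S+\Delta_T\leq\overline\Delta$, so \eqref{eq:new} holds. (If a sample point is on the boundary, apply it to $\theta S,\theta T$ and let $\theta\uparrow1$.) Finally,
\[
\frac{\sqrt{mk}}{2}(\Delta_S+\Delta_T)\leq m\sqrt k\,\Delta_u\leq\frac{m\sqrt k}{3}\left(2\frac{\Delta_u}{\Delta_l}+3\right)\Delta_u.\qedhere
\]
\end{proof}

This completes the proof of the theorem of \cite{HJP20}; the rest of the paper consists of complements. The next example shows that equality can occur in \eqref{eq:new} for every choice of $m$, $k$, $\Delta_S$ and $\Delta_T$.

\begin{ex}\label{ex:sharp}
Let $n=1$, $x^0=0$ and $f(x)=x^3/6$, so that $f''(0)=0$ and $\LH=1$. For $a,b>0$, take $S=[a~\cdots~a]\in\R^{1\times m}$ and $T=[b~\cdots~b]\in\R^{1\times k}$. All entries of $D$ equal $ab(a+b)/2$, all entries of $(S^\top)^\dagger$ equal $1/(ma)$, and all entries of $T^\dagger$ equal $1/(kb)$. Thus $\sh f(0;S,T)=(a+b)/2$. Since $\|(\widehat S^\top)^\dagger\|=1/\sqrt m$ and $\|\widehat T^\dagger\|=1/\sqrt k$, both sides of \eqref{eq:new} equal $(a+b)/2$.
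\end{ex}

\begin{note}
The same proof covers the generalized simplex Hessian $\sh f(x^0;S,T_{1:m})$ of \cite[Definition 2.6]{HJP24}. There, row $i$ of $\delta_{\ns f}$ is computed with its own matrix $T_i\in\R^{n\times k_i}$, and the matrices need only be nonzero. Let $f$ be as in Proposition \ref{prop:main}, with all sample points in the ball. The matrix being approximated is
\[
P=(S^\top)^\dagger\sum_{i=1}^me^i(s^i)^\top\nabla^2f(x^0)\,T_iT_i^\dagger,
\]
which equals $\nabla^2f(x^0)$ when $S$ and all $T_i$ have full row rank. We have $\sh f(x^0;S,T_{1:m})-P=(\widehat S^\top)^\dagger R$, where row $i$ of $R$ is $r_i\widehat T_i^\dagger$ and the $k_i$ entries of the row vector $r_i$ are the quotients estimated in \eqref{eq:entry}, with $T=T_i$. Therefore $\|R\|\leq\|R\|_F$ gives
\[
\|\sh f(x^0;S,T_{1:m})-P\|\leq\frac{\LH}{2}\big\|(\widehat S^\top)^\dagger\big\|\left(\sum_{i=1}^mk_i\big\|\widehat T_i^\dagger\big\|^2(\Delta_S+\Delta_{T_i})^2\right)^{1/2}.
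\]
\end{note}

\section{Minimal poised sets and quadratic interpolation}\label{sec:minimal}

Let $N=(n+1)(n+2)/2$, the dimension of the space of polynomials of degree at most two on $\R^n$. A set of $N$ points is \emph{poised for quadratic interpolation} if no nonzero polynomial in this space vanishes on it. For $S\in\R^{n\times n}$, put $U_0=S$. For $1\leq\ell\leq n$, let $U_\ell$ have $-s^\ell$ as column $\ell$ and $s^j-s^\ell$ as column $j\neq\ell$.

For invertible $S$, Propositions 3.2 and 3.6 of \cite{HJP20} show that $\s(x^0;S,U_\ell)$ has $N$ points and is poised. They do so by listing the points and solving the interpolation system; see also \cite[Section 5]{HJP24}. Once the error bound is available, the system need not be solved.

\begin{prop}[Minimal poised sets]\label{prop:poised}
If $S$ and $T$ have full row rank, then $\s(x^0;S,T)$ has at least $N$ points. If it has exactly $N$, then it is poised for quadratic interpolation. This is the case when $S$ is invertible and $T=U_\ell$ for some $\ell\in\{0,1,\ldots,n\}$.
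\end{prop}

\begin{proof}
Suppose that a polynomial $Q$ of degree at most two vanishes on $\s(x^0;S,T)$. Its Hessian is constant, so Proposition \ref{prop:main} gives $\nabla^2Q=\sh Q(x^0;S,T)=0$. Thus $Q$ is affine. It vanishes at $x^0$ and at each $x^0+s^i$, and the $s^i$ span $\R^n$, so $Q=0$. Restriction to $\s(x^0;S,T)$ is therefore injective on a space of dimension $N$, which proves the first two claims.

The columns of $U_\ell$ have the same span as those of $S$, and
\[
\s(x^0;S,U_\ell)=\{x^0-s^\ell+s^i+s^j:0\leq i\leq j\leq n\}
\]
has at most $N$ points. This proves the third claim.
\end{proof}

Let $E_\ell$ denote the matrix $U_\ell$ built from $S=\Id_n$. For these canonical sets scaled by $\beta>0$, \cite[Corollary 4.2]{HJP20} bounds the error by $\frac53n^{3/2}\LH\beta$ when $\ell=0$ and by $\frac{11}{2}n^2\LH\beta$ otherwise. Both bounds improve by a factor of order $\sqrt n$. This part of the gain comes from the standard inequality \eqref{eq:frob}, rather than from the integral.

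\begin{cor}[Canonical sets]\label{cor:canonical}
Let $f$ be as in Proposition \ref{prop:main}, let $\beta>0$, and suppose that $\s(x^0;\beta\Id_n,\beta E_\ell)\subset B(x^0,\overline\Delta)$. Then
\[
\|\sh f(x^0;\beta\Id_n,\beta E_\ell)-\nabla^2f(x^0)\|\leq
\begin{cases}
n\,\LH\beta,&\ell=0,\\
(1+\sqrt2)\,n^{3/2}\LH\beta,&1\leq\ell\leq n.
\end{cases}
\]
\end{cor}

\begin{proof}
Apply \eqref{eq:new} with $m=k=n$, $\widehat S=\Id_n$, $\Delta_S=\beta$ and $T=\beta E_\ell$. The case $\ell=0$ is immediate. For $\ell\geq1$, we have $\Delta_T\leq\sqrt2\beta$ and $E_\ell^2=\Id_n$, so
$\|\widehat T^\dagger\|\leq\sqrt2\|E_\ell\|_F=\sqrt{2(2n-1)}\leq2\sqrt n$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The error bound for the nested-set Hessian follows from one matrix identity and one integral estimate. This argument proves the theorem of \cite{HJP20} in full, needs only a Lipschitz Hessian, and removes the need to keep the two radii comparable. It also gives the size and the poisedness of the minimal sample sets with almost no computation.

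The equality case in Example \ref{ex:sharp} is one-dimensional. It would be of interest to find the exact worst-case error for a given pair $S,T$ when $n\geq2$, starting with the canonical sets of Corollary \ref{cor:canonical}. Our bound also assumes exact function values. Errors in those values enter \eqref{eq:factor} divided by $\Delta_S\Delta_T$, and the best choice of $S$ and $T$ in that setting is a natural next question.

\end{document}
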